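# The price of smoothing in early stopping for regression with reproducing kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the minimum discrepancy principle for kernel gradient descent and kernel ridge regression can be improved by smoothing the residuals. For a Gram matrix of rank $r$, the unsmoothed rule satisfies an oracle inequality with leading constant close to $2$ and a remainder of order $\sqrt r\,\sigma^2/n$. We allow arbitrary nonnegative spectral weights and an arbitrary threshold, both tuned to the kernel, and find the exact trade-off between these two terms. For gradient descent, the infimum of the leading constants attainable for all kernels with a remainder of order $r^\nu\sigma^2/n$, $0\le\nu<1$, is $\max\{2,3-2\nu\}$. Thus the dimension can be removed for every kernel, at the price of raising the constant from $2$ to $3$. For ridge regression with a Sobolev kernel, no smoothing reduces the order of the remainder, whatever the leading constant. The lower bounds rest on a necessary condition on the weights, and an explicit smoothing attains them.

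**MSC:** Primary 62G05; secondary 62G08.

**Keywords:** Reproducing kernels, early stopping, discrepancy principle, oracle inequalities, lower bounds.

## 1. Introduction

An *early stopping rule* regularizes an iterative algorithm by interrupting it before it fits the noise. A classical rule of this kind is the *minimum discrepancy principle* [6], which stops once the residuals have fallen to the noise level. In a reproducing kernel Hilbert space (RKHS), it needs neither a validation set nor the norm of the regression function, which the rule of Raskutti et al. [14] requires. Blanchard et al. [2, 3] proved oracle inequalities for it in the Gaussian sequence model, and Hucker and Reiß [7] did so for conjugate gradients. Its weakness is that the residuals fluctuate. In dimension $r$ this produces a remainder of order $\sqrt r\,\sigma^2/n$, which exceeds the minimax rate over Sobolev classes when $r=n$.

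The usual remedy is to smooth the residuals, that is, to reduce the weight of the directions with small eigenvalues. Blanchard and Mathé [4] and Celisse and Wahl [5] used weights of Tikhonov type; see [13] for a recent smoothed rule for random features. Stankewitz [15] analyzed polynomial weights for the spectral cut-off estimator. Averyanov and Celisse [1] applied polynomial smoothing to kernel gradient descent and kernel ridge regression. They obtained an oracle-type inequality with the remainder $\sqrt r\,\sigma^2/n$ for the unsmoothed rule [1, Theorem 3.1]. For the smoothed rule they obtained minimax rates under assumptions on the eigenvalues [1, Theorem 4.2, Corollary 4.4]. Each of these works concerns one family of weights and leaves the constants of the smoothed rule unspecified.

**Contribution.** We optimize over all weights and thresholds. The benchmark is the smallest sum of the squared bias and the proxy variance used in [1, 5]. Our results are the following.

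- For kernels with rapidly decaying eigenvalues, a leading constant $C\in[2,3)$ forces a remainder of at least $r^{(3-C)/2-o(1)}\sigma^2/n$, for every smoothing (Theorem 3.2).
- For gradient descent, one explicit smoothing attains this trade-off for every Gram matrix (Theorem 4.1). A second smoothing gives a dimension-free inequality with respect to the true risk, again for every Gram matrix, with a constant that we do not optimize (Theorem 4.3).
- For ridge regression with polynomially decaying eigenvalues, every smoothing has a remainder of order at least $\sqrt r\,\sigma^2/n$ (Theorem 3.3). The two algorithms, which satisfy the same bounds in [1], are therefore separated.

**Outline of the paper.** Section 2 introduces the model and the class of stopping rules. Section 3 contains the lower bounds. Section 4 constructs the optimal smoothing and compares it with polynomial smoothing. Section 5 concludes. The longer proofs are in the appendices.

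## 2. Regression framework and smoothed discrepancy rules

### 2.1. Probabilistic model and notation

The design $x_1,\dots,x_n$ is fixed, and we observe
$$y_i=f^*(x_i)+\overline\varepsilon_i,\qquad i=1,\dots,n,$$
with independent $\mathcal N(0,\sigma^2)$ errors and known $\sigma>0$. The function $f^*$ belongs to the RKHS $\mathcal H$ of a kernel $\mathbb K$. Errors are measured in the empirical norm $\|f\|_n^2=n^{-1}\sum_i f(x_i)^2$.

Let $K_n=(\mathbb K(x_i,x_j)/n)_{i,j}$ have rank $r\ge1$, eigenvalues $\widehat\mu_1\ge\dots\ge\widehat\mu_r>0$ and orthonormal eigenvectors $\widehat u_1,\dots,\widehat u_r$. With $Y=(y_1,\dots,y_n)^\top$, we have
$$z_i:=\langle\widehat u_i,Y\rangle/\sigma=\theta_i+\xi_i,\qquad i=1,\dots,r,$$
where the $\xi_i$ are independent standard Gaussian variables. As $f^*$ ranges over $\mathcal H$, the vector $(f^*(x_i))_i$ ranges over the image of $K_n$. Hence $\theta$ ranges over all of $\mathbb R^r$.

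**Notation.** We write $\|\cdot\|_p$ for the $\ell_p$-norm of a vector and $x_+=\max\{x,0\}$. The letter $c$ denotes a positive constant that may change from line to line.

### 2.2. Spectral filter algorithms

As in [1], time is a real parameter $t\ge0$. The fitted vector of the estimator $f^t$ is $\sigma\sum_{i\le r}\gamma_i(t)z_i\widehat u_i$, where $\gamma_i=1-\rho_i$ and $\rho_i(t)=\varphi(\lambda_it)$. We consider two algorithms.

- *Gradient descent* (GD) with step size $0<\eta<1/\widehat\mu_1$ has $\varphi(x)=e^{-x}$ and $\lambda_i=-\log(1-\eta\widehat\mu_i)$.
- *Kernel ridge regression* (KRR) with penalty $1/(\eta t)$ has $\varphi(x)=1/(1+x)$ and $\lambda_i=\eta\widehat\mu_i$.

In both cases $\gamma_i(t)\le\min\{1,\lambda_it\}$. Moreover, $\lambda_j/\lambda_k\le\widehat\mu_j/\widehat\mu_k$ for $j\ge k$; for GD this follows from the convexity of $x\mapsto-\log(1-x)$.

### 2.3. Key quantities

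All errors are expressed in units of $\sigma^2/n$. The loss is
$$\ell(t)=\frac n{\sigma^2}\|f^t-f^*\|_n^2=\sum_{i=1}^r\big(\gamma_i(t)\xi_i-\rho_i(t)\theta_i\big)^2 .$$
The squared bias, the variance and the proxy variance are
$$B^2(t)=\sum_i\rho_i(t)^2\theta_i^2,\qquad V(t)=\sum_i\gamma_i(t)^2,\qquad \widetilde V(t)=\sum_i\gamma_i(t).$$
The risk is $\mathcal R(t)=B^2(t)+V(t)$, and our benchmark is
$$\mathrm{Opt}(\theta)=\inf_{t\ge0}\{B^2(t)+\widetilde V(t)\}.$$
Since $V\le\widetilde V$, every lower bound below remains true if $\mathrm{Opt}(\theta)$ is replaced by $\inf_t\mathcal R(t)$.

**Definition 2.1.** A *smoothed discrepancy rule* is a stopping time
$$\tau=\inf\{t\ge t_0: Q(t)\le\kappa\},\qquad Q(t)=\sum_{i=1}^rw_i\rho_i(t)^2z_i^2 .$$
The weights $w_i\ge0$, the threshold $\kappa>0$ and the starting time $t_0\ge0$ are deterministic. They may depend in any way on $K_n$, $\eta$ and $\sigma$. The rule *satisfies* $\mathrm{OI}(C,D)$ if
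$$\mathbb E\,\ell(\tau)\le C\,\mathrm{Opt}(\theta)+D\qquad\text{for all }\theta\in\mathbb R^r .$$

The unsmoothed rule of [1] has $w_i=1$ and $\kappa=r$. Its polynomially smoothed rule $\tau_\alpha$ has $w_i=\widehat\mu_i^\alpha$ and $\kappa=\sum_iw_i$. We do not include a finite emergency stop, since it makes $\mathrm{OI}(C,D)$ fail for large signals.

A rule is described by its *margin* $G$ and its *noise scale* $S$:
$$G(t)=\kappa-\sum_iw_i\rho_i(t)^2,\qquad S(t)=\Big(\sum_iw_i^2\rho_i(t)^4\Big)^{1/2}.$$
The first is non-decreasing and the second is non-increasing. With $B_w^2(t)=\sum_iw_i\rho_i(t)^2\theta_i^2$, we have
$$\mathbb EQ(t)-\kappa=B_w^2(t)-G(t),\qquad \operatorname{Var}Q(t)=2S(t)^2+4\sum_iw_i^2\rho_i(t)^4\theta_i^2. \tag{1}$$
The function $Q$ decreases continuously to $0$. Hence $\tau<\infty$, and $\{\tau>t\}=\{Q(t)>\kappa\}$ for $t\ge t_0$.

Let us record what is known without smoothing. Take $w_i=1$, $\kappa=r$, $t_0=0$, and let $t^*$ solve $\mathbb EQ(t^*)=r$. Proposition 2.1 of [2] states that
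$$(\mathbb E\,\ell(\tau))^{1/2}\le\mathcal R(t^*)^{1/2}+(2r+4B^2(t^*))^{1/4}.$$
Here $B^2(t^*)=2\widetilde V(t^*)-V(t^*)\ge\widetilde V(t^*)$. By monotonicity, $\mathcal R(t^*)=2\widetilde V(t^*)\le2\,\mathrm{Opt}(\theta)\le2r$. Thus, for both algorithms and every $\epsilon>0$,
$$\text{the unsmoothed rule satisfies }\mathrm{OI}(2+\epsilon,\ c_\epsilon\sqrt r). \tag{2}$$

## 3. Lower bounds for the minimum discrepancy principle

### 3.1. A necessary condition on the weights

The next lemma turns an oracle inequality into deterministic constraints. It holds for both algorithms and every Gram matrix.

**Lemma 3.1.** *For every $\delta\in(0,1)$ there is $N=N(\delta)\ge1$ with the following property. If a smoothed discrepancy rule satisfies $\mathrm{OI}(C,D)$, then all its weights are positive. Moreover, if $V(t)\ge N(D+1)$, then*
$$G(t)\ge S(t), \tag{3}$$
*and for all $k\le r$ and $u\ge0$, the number $s=G(t)/w_k$ satisfies*
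$$(1-\delta)\big(s+V(t)\big)\le C\Big(s\,\frac{\rho_k(u)^2}{\rho_k(t)^2}+\widetilde V(u)\Big). \tag{4}$$

The proof is in Appendix A. Inequality (3) says that the rule must have stopped by time $t$ on pure noise, which requires the weights to decay. In (4), $s$ is the squared bias that the rule tolerates in direction $k$ at time $t$, and this limits how fast the weights can decay.

### 3.2. Rapid eigenvalue-decay kernels

Consider a sequence of Gram matrices with ranks $r=r_n\to\infty$.

**Assumption 1.** For every $\delta>0$ and every sequence $m_n\to\infty$,
$$\max\{\widehat\mu_j/\widehat\mu_k:\ k\ge m_n,\ (1+\delta)k\le j\le r\}\to0 ,$$
where an empty maximum is $0$.

This holds if $\widehat\mu_k\asymp e^{-k^\gamma}$ with $\gamma>0$, which is the decay in [1, Example 2]. It also holds if $\widehat\mu_k\asymp k^{-\beta_n}$ with $\beta_n\to\infty$.

**Example 1.** Take $x_i=i/n$ and
$$\mathbb K(x,x')=\frac1{5-4\cos2\pi(x-x')}=\frac13\sum_{m\in\mathbb Z}2^{-|m|}\cos2\pi m(x-x').$$
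The matrix $K_n$ is circulant, with eigenvalues $\frac13\sum_{l\in\mathbb Z}2^{-|m+ln|}$ for $-n/2<m\le n/2$. Hence $r=n$, $\widehat\mu_k\asymp2^{-k/2}$, and Assumption 1 holds.

**Theorem 3.2.** *Consider GD or KRR under Assumption 1. Let $C>0$ be fixed, and suppose that for each $n$ some smoothed discrepancy rule satisfies $\mathrm{OI}(C,D_n)$.*

1. *If $C<2$, then $\liminf_n D_n/r>0$.*
2. *If $2\le C<3$, then $\displaystyle\liminf_n\frac{\log(1+D_n)}{\log r}\ge\frac{3-C}2$.*

*Proof.* If either conclusion fails, it fails along a subsequence on which $D_n=o(r)$. We work along this subsequence. Choose integers $m=m_n$ with
$$m/(D_n+1)\to\infty,\qquad m=o(r),\qquad m\le(D_n+1)\log r+1 .$$
All limits below are uniform in $m\le k\le r$. By Section 2.2, Assumption 1 also holds for the ratios $\lambda_j/\lambda_k$.

*Step 1: the variance at time $x/\lambda_k$.* We claim that for every fixed $x>0$,
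$$V(x/\lambda_k)/k\to1,\qquad\widetilde V(x/\lambda_k)/k\to1. \tag{5}$$
Fix $\delta\in(0,1)$. For $i=\lfloor k/(1+\delta)\rfloor$ we have $\lambda_i/\lambda_k\to\infty$, so $V(x/\lambda_k)\ge(1-o(1))i$.

For the upper bound, put $k_0=k$ and $k_{l+1}=\lceil(1+\delta)k_l\rceil\le2k_l$. Let $\omega\to0$ be the maximum in Assumption 1. Then $\lambda_j\le\omega^l\lambda_k$ for $j\ge k_l$, and
$$\widetilde V(x/\lambda_k)\le k_1+\sum_{l\ge1}2^{l+1}k\,x\,\omega^l=(1+\delta+o(1))k .$$
Since $V\le\widetilde V$ and $\delta$ is arbitrary, (5) follows.

*Step 2: the tolerated bias.* Fix $x>0$, and put $t_k=x/\lambda_k$ and $s_k=G(t_k)/w_k$. By (5), $V(t_k)/(D_n+1)\to\infty$. Thus Lemma 3.1 applies at $t_k$, for any fixed $\delta$ and all large $n$. Inequality (4) with $u=y/\lambda_k$ gives
$$\Big(1-\delta-C\frac{\varphi(y)^2}{\varphi(x)^2}\Big)\frac{s_k}k\le C-1+\delta+o(1).$$
Letting $n\to\infty$, and then $y\to\infty$ and $\delta\to0$, we obtain
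$$\limsup_n\max_{m\le k\le r}s_k/k\le C-1. \tag{6}$$
In particular $C\ge1$. Inequality (4) with $u=0$ gives $(1-\delta)V(t_k)\le(C\varphi(x)^{-2}-1+\delta)s_k$. Together with (5) and (6), this yields
$$1\le(C\varphi(x)^{-2}-1)(C-1).$$
Letting $x\to0$ shows that $C\ge2$, which proves the first assertion.

*Step 3: growth of the margin.* Now take $x=1$, and fix $b>C-1$ and $\delta\in(0,1)$. By (6), for large $n$,
$$w_j\ge\frac{G(t_j)}{bj},\qquad m\le j\le r. \tag{7}$$
For $m\le k\le r/2$, let $k'=\lfloor(1+\delta)k\rfloor$. Every coordinate contributes a nonnegative amount to $G(t_{k'})-G(t_k)$. Keeping only $k<j\le k'$ and using (7), we get
$$G(t_{k'})-G(t_k)\ge\frac{G(t_k)}{bk'}\sum_{k<j\le k'}\big[\varphi(\lambda_j/\lambda_k)^2-\varphi(\lambda_j/\lambda_{k'})^2\big].$$
For every $\delta'>0$, the summands with $(1+\delta')k\le j\le k'/(1+\delta')$ tend uniformly to $1$. The sum is therefore $(1+o(1))\delta k$, and for large $n$,
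$$G(t_{k'})\ge qG(t_k),\qquad q=1+\delta(1-\delta)/b .$$
Start from $k=m$ and iterate $\lfloor\log(r/2m)/\log(1+\delta)\rfloor$ times. The index stays at most $r/2$. With $\chi=\log q/\log(1+\delta)$, this gives
$$G(t_j)\ge q^{-1}\Big(\frac r{2m}\Big)^{\chi}G(t_m),\qquad r/2\le j\le r. \tag{8}$$

*Step 4: comparison with the noise scale.* For $j\ge m$ we have $\rho_j(t_m)\ge\varphi(1)$. Hence (3), (7) and (8) give
$$G(t_m)\ge S(t_m)\ge\varphi(1)^2\sqrt{\frac r2}\cdot\frac{G(t_m)}{qbr}\Big(\frac r{2m}\Big)^{\chi}.$$
Since $G(t_m)>0$, it follows that $(r/m)^\chi=O(\sqrt r)$. By the choice of $m$,
$$\liminf_n\frac{\log(1+D_n)}{\log r}\ge1-\frac1{2\chi}.$$
Finally, $\chi\to1/b$ as $\delta\to0$, and $b$ may be taken arbitrarily close to $C-1$. ∎

The two-sided comparison in Step 2 that gives $C\ge2$ is of the same kind as the deterministic rent-or-buy bound in online computation [11]. The increase from $2$ to $3$ comes from the noise, through Steps 3 and 4.

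### 3.3. Ridge regression with $\beta$-polynomial eigenvalue-decay kernels

Suppose that
$$c_1k^{-\beta}\le\widehat\mu_k\le c_2k^{-\beta},\qquad k\le r,\quad\beta>1. \tag{9}$$

**Example 2.** For the Sobolev kernel $\min\{x,x'\}$ and $x_i=i/n$, we have $r=n$ and $\widehat\mu_k=\big(2n\sin\frac{(2k-1)\pi}{4n+2}\big)^{-2}$. Thus (9) holds with $\beta=2$.

**Theorem 3.3.** *Consider KRR under (9). For every $C\ge1$ there is $c>0$, depending only on $C$, $\beta$ and $c_2/c_1$, such that every smoothed discrepancy rule satisfying $\mathrm{OI}(C,D)$ has $D+1\ge c\sqrt r$.*

*Proof.* Let $t_k=1/\lambda_k$. Then $V(t_k)\ge k/4$, and for every $y>0$,
$$\widetilde V(yt_k)\le\int_0^\infty\min\Big\{1,\frac{c_2y}{c_1}\Big(\frac kx\Big)^\beta\Big\}dx=Ly^{1/\beta}k,\qquad L=\frac\beta{\beta-1}\Big(\frac{c_2}{c_1}\Big)^{1/\beta}.$$
Put $m=\lceil4N(1/2)(D+1)\rceil$. It suffices to show that $m\ge c\sqrt r$, so we may assume $m\le r/2$.

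Let $m\le k\le r$ and $i\le k$. Since $\lambda_it_k\ge1$, we have $\rho_i(yt_k)/\rho_i(t_k)\le2/y$. By (4), the number $s=G(t_k)/w_i$ satisfies
$$\frac s2+\frac k8\le\frac{4Cs}{y^2}+CLy^{1/\beta}k\qquad\text{for all }y>0 .$$
Take first $y=4\sqrt C$ and then $y=(16CL)^{-\beta}$. This gives constants $c_3,c_4>0$ such that
$$c_3k\le G(t_k)/w_i\le c_4k,\qquad i\le k .$$
Comparing $i=1$ with $i=k$, we find $w_k\ge(c_3/c_4)w_1$ for all $k\ge m$. Since $\rho_k(t_m)\ge1/2$ for these $k$, inequality (3) yields
$$c_4m\,w_1\ge G(t_m)\ge S(t_m)\ge\frac{c_3}{4c_4}\sqrt{\frac r2}\;w_1 .$$
Dividing by $w_1>0$ finishes the proof. ∎

By (2), the order $\sqrt r$ is attained without any smoothing. The obstruction is related to the classical early saturation of the discrepancy principle for Tikhonov regularization [6, Chapter 4]. The ridge bias in the leading directions decays slowly, so giving them a larger weight delays the stop. There is no conflict with [1, Corollary 4.4], which concerns the worst-case risk over an RKHS ball.

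## 4. Optimal smoothing for gradient descent

### 4.1. Smoothing by rank and the stopping rule

Fix $\nu\in[0,1/2]$ and an exponent $a$ with $\frac{1-2\nu}{2-2\nu}<a<1$. Define
$$w_k=\min_{k\le j\le r}\frac{\lambda_k}{\lambda_j}\,j^{-a},\qquad\kappa=\sum_kw_k+r^{\nu(1-a)},\qquad t_0=0. \tag{10}$$
These are the largest weights below $k^{-a}$ that never decrease faster than the $\lambda_k$. The decay in the rank controls the noise. The minimum prevents a late stop when a few large eigenvalues are followed by many small ones. Equal eigenvalues receive equal weights, so the smoothing is a function of $K_n$.

### 4.2. Related work

The closest earlier result is [15, Theorem 2.2], for the spectral cut-off estimator with polynomially decaying singular values. In our notation, its weights are of order $k^{-a}$. For $a<1/2$, it finds the critical dimension $r^{(1/2-a)/(1-a)}$, which is the same relation between $a$ and $\nu$ as above. That paper also observes that its constant grows with the amount of smoothing, and it proves lower bounds on rates within the polynomial family. The lower bound of order $\sqrt r$ in [3] concerns cut-off estimators stopped on the basis of unsmoothed residuals. Neither paper optimizes the leading constant or treats arbitrary weights.

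Jahn reweighted the residual coordinates to handle an unknown noise distribution [8]. He also proved an oracle inequality for a cut-off rule that compares several discretization levels [9]. Kneip [12] showed that unbiased risk estimation achieves a leading constant close to $1$ for ordered smoothers, but it needs the whole path. The procedures in [9, 12] lie outside Definition 2.1.

### 4.3. Optimality result

**Theorem 4.1.** *Consider GD with any Gram matrix. For every $\epsilon>0$, the rule (10) satisfies*
$$\mathbb E\,\ell(\tau)\le\Big(1+\frac1{1-a}+\epsilon\Big)\mathrm{Opt}(\theta)+c\,r^\nu\qquad\text{for all }\theta\in\mathbb R^r,$$
*where $c$ depends only on $a$, $\nu$ and $\epsilon$.*

The proof is in Appendices B and C. For $0\le\nu<1$, let $C^*(\nu)$ be the infimum of the constants $C$ with the following property: for some $c$, every Gram matrix and every admissible $\eta$ admit a smoothed discrepancy rule satisfying $\mathrm{OI}(C,cr^\nu)$.

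**Corollary 4.2.** *For $0\le\nu<1$,*
$$C^*_{\rm GD}(\nu)=\max\{2,\,3-2\nu\},\qquad C^*_{\rm KRR}(\nu)=\begin{cases}+\infty,&\nu<1/2,\\2,&\nu\ge1/2.\end{cases}$$

*Proof.* The upper bounds follow from (2) and from Theorem 4.1 with $a\downarrow\frac{1-2\nu}{2-2\nu}$. The lower bounds follow from Theorem 3.2 applied to Example 1 and Theorem 3.3 applied to Example 2. ∎

In Example 1, the difference $\widetilde V(t)-V(t)\le\sum_i\min\{\lambda_it,1/(\lambda_it)\}$ is bounded by a numeric constant. For GD with this kernel, the curve $\max\{2,3-2\nu\}$ is therefore also exact with respect to $\inf_t\mathcal R(t)$. For a general kernel, $\widetilde V$ can be much larger than $V$. The dimension can nevertheless be removed with respect to the true risk.

**Theorem 4.3.** *There is a numeric constant $c$ such that, for GD with any Gram matrix, some smoothed discrepancy rule satisfies*
$$\mathbb E\|f^\tau-f^*\|_n^2\le c\Big(\inf_{t\ge0}\mathbb E\|f^t-f^*\|_n^2+\frac{\sigma^2}n\Big)\qquad\text{for all }f^*\in\mathcal H .$$

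The weights solve a linear system, which is given in Appendix D together with the proof. Any risk bound for a deterministic stopping time, such as the bound by the critical radius in [14], thus transfers to a data-driven rule. Neither the regularity of the kernel nor Assumption 4 of [1] is needed.

### 4.4. Consequences for polynomial smoothing

Suppose that $\widehat\mu_k=\widehat\mu_1k^{-\beta}$ with $\beta>1$. Then $\lambda_k/\lambda_j\ge(j/k)^a$ for $j\ge k$, so (10) gives $w_k=k^{-a}$. This is the polynomial smoothing of [1] with $\alpha=a/\beta$ and a slightly larger threshold.

For these weights, the constant in Theorem 4.1 is exact. Take any $\kappa\ge\sum_kw_k$, which includes $\tau_\alpha$, and suppose that $\mathrm{OI}(C,D)$ holds with $D=o(r)$ as $r\to\infty$. In (4), take $k=r$, and let $u\to\infty$ and then $t\to\infty$. We obtain $(1-\delta)(\kappa/w_r+r)\le Cr$. Since $\kappa/w_r\ge(1-o(1))\,r/(1-a)$, it follows that
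$$C\ge1+\frac1{1-\alpha\beta}.$$
The choice $\alpha=1/(\beta+1)$ recommended in [1] therefore has a leading constant of at least $\beta+2$. For GD, the rule (10) with $\nu=0$ and $\alpha$ slightly above $1/(2\beta)$ has a constant close to $3$ and a bounded remainder.

## 5. Conclusion

We have determined what smoothing can do for the oracle properties of the minimum discrepancy principle, uniformly over kernels. For gradient descent, lowering the exponent of the remainder from $1/2$ to $\nu$ costs exactly $1-2\nu$ in the leading constant. For ridge regression, the exponent cannot be lowered.

The lower bounds concern deterministic weights and thresholds that do not change with time. Two constants for gradient descent remain open. One is the best constant for a Sobolev kernel of fixed order. The other is the best dimension-free constant over all kernels with respect to the true risk, which is finite by Theorem 4.3 and at least $3$ by Theorem 3.2. Like polynomial smoothing, our weights use the spectrum of $K_n$, and we have not addressed the cost of computing it.

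## Appendix A: Proof of Lemma 3.1

**Lemma A.1.** *For every $M>0$ there is $p_M>0$ such that $\mathbb P\big(\sum_ib_i(\xi_i^2-1)>M\big)\ge p_M$ for every nonnegative unit vector $b$ of any dimension.*

*Proof.* Let $E$ be the event in question and let $h=2M+14$. Under a second law $\mathbb P'$, let the $\xi_i$ be independent $\mathcal N(0,1+hb_i)$ variables. Then
$$\mathrm{KL}(\mathbb P',\mathbb P)=\tfrac12\sum_i\big(hb_i-\log(1+hb_i)\big)\le h^2/4 .$$
Under $\mathbb P'$, the statistic has the law of $\sum_ib_i(\zeta_i^2-1)+h\sum_ib_i^2\zeta_i^2$ with independent standard Gaussian $\zeta_i$. By Chebyshev's inequality, the first sum is below $-7$ with probability at most $2/49$. The variable $\sum_ib_i^2\zeta_i^2$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality, it exceeds $1/2$ with probability at least $1/12$.

Hence $\mathbb P'(E)\ge1/12-2/49\ge1/24$. The data-processing inequality $\mathbb P'(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb P',\mathbb P)+\log2$ gives the claim. ∎

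*Proof of Lemma 3.1.* Suppose that $w_k=0$, and let $\theta$ be supported on coordinate $k$. Then $\tau$ does not depend on $\theta_k$, and
$$\mathbb E\,\ell(\tau)\ge\tfrac12\theta_k^2\,\mathbb E\rho_k(\tau)^2-1 .$$
This is unbounded in $\theta_k$, whereas $\mathrm{Opt}(\theta)\le r$. So all weights are positive.

It suffices to prove (4) with $(1-\delta)^5$ in place of $1-\delta$. Set $M=60/\delta^4$ and take
$$N>\max\Big\{\frac8{p_M},\ \frac2{\delta^2(1-\delta)^3}\Big\}.$$
Let $V(t)\ge N(D+1)$.

*The zero signal.* For $\theta=0$ we have $\mathbb E\,\ell(\tau)\le D$. The loss is then non-decreasing in time, and $\ell(t)$ has mean $V(t)$ and variance at most $2V(t)$. In particular $V(t_0)\le D$, so $t>t_0$. The inequalities of Markov and Chebyshev give
$$\mathbb P(Q(t)>\kappa)\le\mathbb P\big(\ell(\tau)\ge\tfrac12V(t)\big)+\mathbb P\big(\ell(t)<\tfrac12V(t)\big)\le\frac{2D+8}{V(t)}<p_M .$$
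With $b_i=w_i\rho_i(t)^2/S(t)$, the event on the left is $\{\sum_ib_i(\xi_i^2-1)>G(t)/S(t)\}$. Lemma A.1 therefore yields $G(t)\ge MS(t)$, which implies (3).

*A signal in one direction.* Let $s=G(t)/w_k$. Define $\theta$, supported on coordinate $k$, and a time $t'>t$ by
$$\rho_k(t)^2\theta_k^2=(1+\delta)s,\qquad\rho_k(t')^2\theta_k^2=(1-\delta)s .$$
By (1), $\mathbb EQ(t)-\kappa=\delta G(t)$ and $\mathbb EQ(t')-\kappa\le-\delta G(t)$. Both variances are at most
$$2S(t)^2+8S(t)G(t)\le10G(t)^2/M .$$
By Chebyshev's inequality, the event $E=\{t<\tau\le t'\}$ has probability at least $1-\delta^2/3$. On $E$,
$$\ell(\tau)\ge\big(\sqrt{(1-\delta)s}-|\xi_k|\big)_+^2+X\ge(1-\delta)^2s-\xi_k^2/\delta+X,\qquad X=\sum_{i\ne k}\gamma_i(t)^2\xi_i^2 .$$
Since $\mathbb EX^2\le3(\mathbb EX)^2$, the Cauchy–Schwarz inequality gives $\mathbb E[X\mathbf 1_E]\ge(1-\delta)\mathbb EX\ge(1-\delta)(V(t)-1)$. Consequently,
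$$\mathbb E\,\ell(\tau)\ge(1-\delta)^3\big(s+V(t)\big)-2/\delta .$$
On the other hand, $\mathrm{OI}(C,D)$ gives
$$\mathbb E\,\ell(\tau)\le C(1+\delta)\Big(s\frac{\rho_k(u)^2}{\rho_k(t)^2}+\widetilde V(u)\Big)+D .$$
Our choice of $N$ ensures that $D+2/\delta\le\delta(1-\delta)^3V(t)$. Combining the last two displays and using $1/(1+\delta)\ge1-\delta$ finishes the proof. ∎

## Appendix B: From conditions on the weights to a risk bound

From now on the algorithm is GD. We use the following consequence of hypercontractivity [10, Theorem 5.10]. For every $q\ge2$ there is $c_q$ such that every polynomial $X$ of degree at most two in independent standard Gaussian variables satisfies
$$\mathbb E|X|^q\le c_q(\mathbb EX^2)^{q/2}. \tag{11}$$
The first lemma is a form of Kneip's bound for ordered smoothers [12], proved here for completeness.

**Lemma B.1.** *For every $\epsilon>0$, we have $\mathbb E\sup_t\{\ell(t)-(1+\epsilon)\mathcal R(t)\}\le c/\epsilon$ with a numeric constant $c$.*

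*Proof.* We have
$$\ell-\mathcal R=\sum_i\gamma_i^2(\xi_i^2-1)-2\sum_i\rho_i\theta_i\xi_i+2\sum_i\rho_i^2\theta_i\xi_i .$$
Each of the three terms has the form $X=\langle x(t),\zeta\rangle$, with $\zeta_i=\xi_i$ or $\zeta_i=\xi_i^2-1$, and $\|x(t)\|_2^2\le4\mathcal R(t)$. The coordinates of $x(t)$ keep their signs, and their absolute values all move in the same direction. Therefore
$$\|x(t)-x(t')\|_2^2\le\big|\|x(t)\|_2^2-\|x(t')\|_2^2\big| .$$
Index $X$ by $v=\|x(t)\|_2^2$, adding the limit as $t\to\infty$. The process is continuous, $X_0=0$, and (11) gives $\mathbb E|X_v-X_{v'}|^4\le c|v-v'|^2$.

On an interval of length at most $y$, the largest dyadic increment of level $l$ thus has $L^4$-norm at most $c\,2^{-l/4}\sqrt y$. Summing over $l$ gives $\mathbb E\sup_{v\le y}X_v^4\le cy^2$. Using $(x-y)_+\le x^4/y^3$, we obtain for $\delta>0$
$$\mathbb E\sup_v(X_v-\delta v)\le\mathbb E\sup_{v\le\delta^{-2}}|X_v|+\sum_{l\ge0}\mathbb E\Big(\sup_{v\le2^{l+1}\delta^{-2}}X_v-\frac{2^l}\delta\Big)_+\le\frac c\delta .$$
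Take $\delta=\epsilon/12$ and add the three bounds. ∎

Put $g_i=1-\rho_i^2$ and $A(t)=\sum_iw_ig_i(t)$. The next result is a converse to Lemma 3.1: its two conditions are rearrangements of (4), up to lower-order terms.

**Proposition B.2.** *Let $U$ be $\widetilde V$ or $1+V$, and let $C\ge2$, $p\in(1,2)$ and $L,\kappa_0\ge1$. Consider a rule with $t_0=0$, weights $0<w_k\le1$ satisfying $\|w\|_p\le L\kappa_0$, and $\kappa=\sum_kw_k+\kappa_0$, so that $G=\kappa_0+A$. Suppose that for all $k$,*
$$\big(1-Ce^{-2\lambda_k(u-t)}\big)A(t)\le w_k\big(CU(u)-V(t)\big),\qquad 0\le t\le u, \tag{12}$$
$$w_k\big(V(t)-CU(u)\big)\le\big(Ce^{2\lambda_k(t-u)}-1\big)G(t),\qquad 0\le u\le t. \tag{13}$$
*Let $M(u)=\max_k(1-C\rho_k(u)^2)_+/w_k$. Then for all $\theta$, $u\ge0$ and $\epsilon\in(0,1/2]$,*
$$\mathbb E\,\ell(\tau)\le\frac{1+\epsilon}{1-\epsilon}\,C\big(B^2(u)+U(u)\big)+c\big(1+\kappa_0M(u)\big),$$
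*where $c$ depends only on $C$, $p$, $L$ and $\epsilon$.*

*Proof.* Write $\Omega=B^2(u)+U(u)$.

*Step 1: stopping before $u$.* The sequence $(\rho_i(t)^2)_i$ is non-decreasing and lies in $[0,1]$. It is therefore a convex combination of the sequences $(\mathbf 1\{i>m\})_i$, $0\le m\le r$, an observation also used in [2]. Define
$$\Delta_1=\max_{0\le m\le r}\sum_{i>m}w_i(-2\theta_i\xi_i-\epsilon\theta_i^2),\qquad\Delta_2=\max_{0\le m\le r}\sum_{i>m}w_i(1-\xi_i^2),$$
and $\Delta=\kappa_0+\Delta_1+\Delta_2$. Then, simultaneously for all $t$,
$$Q(t)-\kappa\ge(1-\epsilon)B_w^2(t)-A(t)-\Delta .$$
In particular, $(1-\epsilon)B_w^2(\tau)\le A(\tau)+\Delta$.

Since $w_i\le1$, we have $\mathbb E\exp(-\epsilon w_i\theta_i\xi_i-\epsilon^2w_i\theta_i^2/2)\le1$. The maximal inequality for nonnegative supermartingales then gives $\mathbb P(\Delta_1>x)\le e^{-\epsilon x/2}$. Doob's inequality gives $\mathbb E\Delta_2\le2\sqrt2\|w\|_2$. Thus $\mathbb E\Delta\le c\kappa_0$.

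For $t\le u$, let $M_t=\max_k(1-Ce^{-2\lambda_k(u-t)})_+/w_k\le M(u)$. Comparing term by term, and using (12), we get
$$B^2(t)-CB^2(u)\le M_tB_w^2(t),\qquad M_tA(t)\le CU(u)-V(t).$$
Hence
$$\mathcal R(\tau)\le\frac{C\Omega+M(u)\Delta}{1-\epsilon}\qquad\text{on }\{\tau\le u\}. \tag{14}$$

*Step 2: stopping after $u$.* Let $t_1=\inf\{t\ge u:B_w^2(t)\le(1-\epsilon)G(t)\}$, which is finite. For $u<t\le t_1$ we have $B_w^2(t)\ge(1-\epsilon)G(t)$, and (13) gives
$$CB^2(u)-B^2(t)=\sum_k\rho_k(t)^2\theta_k^2\big(Ce^{2\lambda_k(t-u)}-1\big)\ge(1-\epsilon)\big(V(t)-CU(u)\big)_+ .$$
Thus $\mathcal R(t)\le C\Omega/(1-\epsilon)$ on $[u,t_1]$, the case $t=u$ being immediate. The bias is non-increasing after $t_1$. Together with (14), this shows that in all cases
$$\mathcal R(\tau)\le\frac{C\Omega+M(u)\Delta}{1-\epsilon}+\big(V(\tau)-V(t_1)\big)_+. \tag{15}$$

*Step 3: stopping after $t_1$.* Let $t\ge t_1$ and $v=V(t)\ge2C$. Since $U(0)\le1$, condition (13) at the pair of times $(0,t)$ gives
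$$b_k:=w_k\rho_k(t)^2/G(t)\le2C/v .$$
Also $\|b\|_p\le L$ and $B_w^2(t)\le(1-\epsilon)G(t)$. By (1), we have $\kappa-\mathbb EQ(t)\ge\epsilon G(t)$ and
$$\frac{\operatorname{Var}Q(t)}{G(t)^2}\le2L^p\Big(\frac{2C}v\Big)^{2-p}+\frac{8C}v\le c\,v^{-(2-p)} .$$
Markov's inequality and (11) with $q=4/(2-p)$ give $\mathbb P(\tau>t)\le cv^{-2}$. The function $V$ increases continuously and strictly from $0$ to $r$, so
$$\mathbb E\big(V(\tau)-V(t_1)\big)_+\le2C+\int_{2C}^\infty cv^{-2}\,dv\le c .$$
Take expectations in (15) and apply Lemma B.1. ∎

## Appendix C: Proof of Theorem 4.1

We apply Proposition B.2 with $U=\widetilde V$, $C=1+1/(1-a)$ and $\kappa_0=r^{\nu(1-a)}$. By (10), $0<w_k\le k^{-a}$ and $w_k/\lambda_k$ is non-decreasing. The recursion $w_k=\min\{k^{-a},w_{k+1}\lambda_k/\lambda_{k+1}\}$ shows that $w_k$ is non-increasing.

*The norm of the weights.* The condition on $a$ means that $a':=a+\nu(1-a)>1/2$. Choose $p\in(1,2)$ with $pa'>1$. Since $w_k\le\kappa_0k^{-a'}$, we have $\|w\|_p\le L\kappa_0$ with $L$ depending only on $a$ and $\nu$.

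*Condition (12).* Fix $t$ and put $\psi(d)=C\widetilde V(t+d)-V(t)$ for $d\ge0$. We first show that for every $j$,
$$\big(1-Ce^{-2\lambda_jd}\big)A(t)\le j^{-a}\psi(d). \tag{16}$$
Let $x=e^{-\lambda_jd}$. We may assume $Cx^2<1$. Since $\sum_{i\le j}i^{-a}\le(C-1)j^{1-a}$, we have
$$j^aA(t)\le(C-1)j+\sum_{i>j}g_i(t).$$
For $i>j$, the inequality $C\ge2$ gives
$$g_i(t)=2\gamma_i(t)-\gamma_i(t)^2\le C\gamma_i(t+d)-\gamma_i(t)^2 .$$
For $i\le j$, write $\rho=\rho_i(t)$, so that $\rho_i(t+d)\le\rho x$. Then
$$C\gamma_i(t+d)-\gamma_i(t)^2\ge C-1-C\rho x+\rho^2\ge C-1-\frac{C^2x^2}4\ge(C-1)(1-Cx^2).$$
Summing over $i$ proves (16).

Given $k$, let $j\ge k$ attain the minimum in (10). Put $y=\lambda_k/\lambda_j\ge1$, so that $w_k=yj^{-a}$. The function $\psi$ is concave and $\psi(0)\ge0$, hence $\psi(y(u-t))\le y\,\psi(u-t)$. Now (16) with $d=y(u-t)$ gives (12).

*The quantity $M(u)$.* With the same $j$ and $y$, concavity gives $g_k(u)\le yg_j(u)$. Also $g_j(u)\le1$ and $jg_j(u)\le\sum_ig_i(u)\le2\widetilde V(u)$. Therefore
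$$\frac{g_k(u)}{w_k}\le j^ag_j(u)\le\big(2\widetilde V(u)\big)^a ,$$
and so $M(u)\le(2\widetilde V(u))^a$.

*Condition (13).* Let $u\le t$ and $d=\lambda_k(t-u)$. For $i\le k$ we have $w_k\gamma_i(t)^2\le w_ig_i(t)$. For $i>k$, we use $\gamma_i(t)\le\gamma_i(u)+\lambda_i(t-u)$ and $w_k\lambda_i\le w_i\lambda_k$ to get
$$w_k\big(\gamma_i(t)^2-C\gamma_i(u)\big)\le w_k\lambda_i(t-u)\gamma_i(t)\le d\,w_ig_i(t).$$
Summing over $i$,
$$w_k\big(V(t)-C\widetilde V(u)\big)\le\max\{1,d\}A(t)\le(Ce^{2d}-1)G(t).$$

*End of the proof.* Let $\Omega=B^2(u)+\widetilde V(u)$. Proposition B.2 and Young's inequality give
$$\mathbb E\,\ell(\tau)\le\frac{1+\epsilon}{1-\epsilon}C\Omega+c\big(1+\kappa_0(2\Omega)^a\big)\le\Big(\frac{1+\epsilon}{1-\epsilon}C+\epsilon\Big)\Omega+c\,\kappa_0^{1/(1-a)} .$$
Since $\kappa_0^{1/(1-a)}=r^\nu$, it remains to take the infimum over $u$ and to rename $\epsilon$. ∎

## Appendix D: Proof of Theorem 4.3

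Define
$$v(t)=1+\sum_i\min\{1,\lambda_it\}^2,\qquad h(t)=1+\sum_iw_i\min\{1,\lambda_it\},\qquad v_k=v(1/\lambda_k).$$
We take $\kappa_0=1$ and let $w$ solve the linear system
$$w_k=\frac{h(1/\lambda_k)}{12v_k},\qquad k=1,\dots,r. \tag{17}$$

*Existence and size of the weights.* Note that $v_i\ge i+1$. Split the following sum at $i=\lfloor v(t)\rfloor$ and apply the Cauchy–Schwarz inequality to its tail:
$$\sum_iv_i^{-3/4}\min\{1,\lambda_it\}\le4v(t)^{1/4}+\big(2v(t)^{-1/2}\big)^{1/2}v(t)^{1/2}\le6v(t)^{1/4}. \tag{18}$$
Thus the right-hand side of (17) is a contraction with factor $1/2$ in the norm $\max_k|w_k|v_k^{3/4}$. Iterating from $0$ gives a solution with $0<w_k\le v_k^{-3/4}/6\le k^{-3/4}$. In particular, $\|w\|_{3/2}$ is bounded by a numeric constant.

*The ratio $h/v$ is almost decreasing.* Fix $t$ and let $H=\sup_{t'\ge t}h(t')/v(t')^{1/4}$, which is finite. If $\lambda_it<1$, then (17) gives $w_i\le Hv_i^{-3/4}/12$. The other terms of $h$ are constant after time $t$. By (18),
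$$h(t')\le h(t)+\tfrac12Hv(t')^{1/4},\qquad t'\ge t .$$
Hence $H\le2h(t)/v(t)^{1/4}$, and therefore
$$\frac{h(t')}{v(t')}\le2\,\frac{h(t)}{v(t)},\qquad t'\ge t. \tag{19}$$

We now check the conditions of Proposition B.2 with $U=1+V$ and $C=145$. Elementary bounds on $1-e^{-x}$ give $h/2\le G\le2h$ and $v/3\le U\le v$.

*Condition (12).* If $\lambda_ku<1$, then $C\rho_k(u)^2>1$ and the left-hand side of (12) is non-positive. If $\lambda_ku\ge1$, then (17) and (19) give
$$G(u)\le2h(u)\le48w_kv(u)\le144w_kU(u).$$
Since $A(t)\le G(u)$ and $V(t)\le U(u)$ for $t\le u$, condition (12) follows. Since $G\ge1$, we also get $M(u)\le144U(u)$.

*Condition (13).* If $t/2\le u\le t$, the concavity of the $\gamma_i$ gives $V(t)\le4V(u)$, and the left-hand side of (13) is negative. Suppose that $u<t/2$, and let $x=\lambda_kt$.

If $x\le1$, then (19) gives $w_k\le h(t)/(6v(t))$. If $x>1$, then $h(1/\lambda_k)\le h(t)$ and $v(t)\le x^2v_k$, so $w_k\le x^2h(t)/(12v(t))$. In both cases,
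$$w_kV(t)\le\max\{1,x^2\}G(t)\le e^xG(t)\le\big(Ce^{2\lambda_k(t-u)}-1\big)G(t).$$

Proposition B.2 with $\epsilon=1/2$ now gives $\mathbb E\,\ell(\tau)\le c(\mathcal R(u)+1)$ for every $u\ge0$, with a numeric constant $c$. Multiplying by $\sigma^2/n$ finishes the proof. ∎

## References

[1] Averyanov, Y. and Celisse, A. (2020). Early stopping and polynomial smoothing in regression with reproducing kernels. arXiv:2007.06827.

[2] Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA Journal on Uncertainty Quantification* **6** 1043–1075.

[3] Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electronic Journal of Statistics* **12** 3204–3231.

[4] Blanchard, G. and Mathé, P. (2012). Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. *Inverse Problems* **28** 115011.

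[5] Celisse, A. and Wahl, M. (2021). Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. *Journal of Machine Learning Research* **22** 1–59.

[6] Engl, H. W., Hanke, M. and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer.

[7] Hucker, L. and Reiß, M. (2024). Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.

[8] Jahn, T. (2021). A modified discrepancy principle to attain optimal convergence rates under unknown noise. arXiv:2103.03545.

[9] Jahn, T. (2022). A probabilistic oracle inequality and quantification of uncertainty of a modified discrepancy principle for statistical inverse problems. arXiv:2202.12596.

[10] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[11] Karlin, A. R., Manasse, M. S., Rudolph, L. and Sleator, D. D. (1988). Competitive snoopy caching. *Algorithmica* **3** 79–119.

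[12] Kneip, A. (1994). Ordered linear smoothers. *The Annals of Statistics* **22** 835–866.

[13] Nguyen, M. and Mücke, N. (2026). A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017.

[14] Raskutti, G., Wainwright, M. J. and Yu, B. (2014). Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *Journal of Machine Learning Research* **15** 335–366.

[15] Stankewitz, B. (2019). Smoothed residual stopping for statistical inverse problems via truncated SVD estimation. arXiv:1909.13702.
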